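# Round Lower Bounds for Angle-Based Cost-Sensitive Boosting with Regular Fisher-Consistent Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-based losses are Fisher consistent for general misclassification costs and lead to simple boosting algorithms. We ask how much faster boosting could be with another consistent loss. With $K\ge3$ classes and a weak learner of small edge $\gamma$, angle-based AdaBoost fits $n$ examples in about $2(K-1)\gamma^{-2}\log n$ rounds. For equal costs, a known consistent method is faster by a factor $K(K-1)/2$.

We show that for odd $K$, small $\gamma$ and large $n$, this factor is unavoidable in the worst case over costs, training sets and weak learners. For every $\epsilon>0$ there is an open set of cost matrices on which gradient boosting with bounded steps needs at least $1-\epsilon$ times as many rounds as angle-based AdaBoost. This holds for every regular (convex, twice continuously differentiable and nondegenerate) loss that is Fisher consistent under the least-angle rule. For even $K$ we obtain the factor $K(K-2)/4$. Within the angle-based family itself, the leading constant of AdaBoost is optimal for every $K\ge3$, every edge and all positive costs, even with arbitrary nonnegative steps and exhaustive search for base classifiers.

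## 1 Introduction

A loss function for cost-sensitive boosting has two tasks. Its population minimizer should give the Bayes rule for the prescribed costs, and its gradient should direct the weak learner to the examples that are still misclassified. For two classes, a weighted exponential loss does both. This paper shows that the two tasks conflict when there are more classes.

Earlier work falls mainly into two groups. The first constructs consistent losses. Lee et al. (2004) penalized the score of each wrong class in proportion to its cost, and Wang (2013) derived a boosting algorithm from an exponential loss of this kind. Yang et al. (2020) used the simplex code of Zhang and Liu (2014) to obtain a whole family of consistent losses. They developed AdaBoost and LogitBoost algorithms from it and suggested trying other members of the family.

The second group counts boosting rounds. Freund (1995) proved lower bounds for two classes. Mukherjee and Schapire (2013) found optimal multicategory strategies, without requiring consistency for a cost matrix. Recently, Zou and Xu (2026) showed that an apparent slowdown of order $K$ in factorized AdaBoost.MH disappears under a sharper analysis.

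There are signs that consistency has a price. Beijbom et al. (2014) found experimentally that it does not ensure good cost-sensitive boosting. Struminsky et al. (2018) showed that inconsistent quadratic surrogates can have better constants in their risk bounds. We know of no earlier lower bound on boosting rounds that is caused by Fisher consistency.

This paper gives such a bound. We first show that, for suitable costs, the gradients at the origin of a regular consistent loss are the images of the rows of the cost matrix under one *symmetric* matrix. We then construct costs for which this symmetry forces one class to put almost all of its initial weight on a single wrong label, or on two labels if $K$ is even. Finally, we turn this restriction into a hard training set for gradient boosting with bounded steps.

For odd $K$ and small edge, the resulting Theorem 3 matches the guarantee of angle-based AdaBoost, including the leading constant. It holds for every edge if the loss initially gives the true class the smallest weight. Theorem 4 treats the family of Yang et al. (2020) under weaker restrictions on the algorithm. All bounds concern worst-case training error, with $K$ and the edge fixed and $n$ large.

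Section 2 reviews the setting and two known upper bounds. Section 3 derives the restrictions imposed by Fisher consistency, and Section 4 proves the lower bounds. Section 5 gives an example in which every error costs 1 or 2. Section 6 concludes.

## 2 Review of Angle-Based Losses and Cost-Sensitive Boosting

### 2.1 Angle-Based Cost-Sensitive Loss

Let $\mathcal Y$ be a set of $K\ge3$ classes. A cost matrix $C$ has nonnegative entries and zero diagonal, where $C_{yk}$ is the cost of predicting $k$ when the truth is $y$. We call $C$ *positive* if its off-diagonal entries are positive. Its row $y$, written as a column vector, is $C_y$. For class probabilities $p$, the Bayes rule selects a smallest coordinate of $C^\top p$.

An angle-based classifier codes the classes by the vertices $w_k$ of a regular simplex in $\mathbb R^{K-1}$. The map $f\mapsto u=(\langle f,w_k\rangle)_k$ is a linear bijection onto
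$$\mathcal V=\{u\in\mathbb R^K:\mathbf 1^\top u=0\}.$$
We work with the score vector $u$. The least-angle rule selects a largest coordinate of $u$, with ties broken by a fixed rule. The image of $w_k$ is $\frac K{K-1}v_k$, where $v_k=e_k-\mathbf 1/K$. We absorb the factor $K/(K-1)$ into the step lengths.

A loss is a family $L=(L_y)$ of differentiable convex functions on $\mathcal V$. Gradients are taken in $\mathcal V$, so their coordinates $\partial_kL_y$ sum to zero. Yang et al. (2020, Theorem 1) proved Fisher consistency of
$$L_y(u)=\sum_kC_{yk}\,\ell(-u_k)\tag{1}$$
for every differentiable convex $\ell$ with $\ell'<0$.

### 2.2 Cost-Sensitive Multicategory Boosting

Let $(x_i,y_i)_{i\le n}$ be a training set. Starting from $u=0$, in round $m$ a booster submits weights $\alpha_{ik}\ge0$ and receives a classifier $\Phi_m$. It then adds $\beta_mv_{\Phi_m(x)}$ to $u(x)$, where $\beta_m\ge0$. The weighted cost of a classifier is $\alpha(\Phi)=\sum_i\alpha_{i,\Phi(x_i)}$.

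For $0<\gamma<1$, put
$$b=(1-\gamma)/K,\qquad \pi^y=b\mathbf 1+\gamma e_y .$$

**Definition 1.** A finite class $\mathcal G$ of classifiers has *edge* $\gamma$ if
$$\min_{g\in\mathcal G}\alpha(g)\le b\sum_{i,k}\alpha_{ik}$$
for all nonnegative weights with $\alpha_{i,y_i}=0$ for every $i$. A *$\gamma$-learner* always returns a classifier $\Phi$ with $\alpha(\Phi)\le\min_{g\in\mathcal G}\alpha(g)$, for some fixed class $\mathcal G$ of edge $\gamma$. Its answer may lie outside $\mathcal G$ and may depend on earlier rounds.

This is the uniform edge-over-random condition of Mukherjee and Schapire (2013). It quantifies the requirement of Yang et al. (2020) that base classifiers improve on random guessing.

Subtracting a constant from all weights of one example does not change the comparison between classifiers. We therefore normalize the gradient weights as
$$a_{yk}(u)=\partial_kL_y(u)-\min_l\partial_lL_y(u).$$

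**Definition 2.** Let $B\ge1$. A booster is a *$B$-gradient booster* for $L$ if in every round $\beta_m\le B$ and its weights, after multiplication by a common positive number, satisfy
$$B^{-1}a_{y_ik}(u(x_i))\le\alpha_{ik}\le B\,a_{y_ik}(u(x_i)).$$
The bound on $\beta_m$ is waived if all gradients of $L$ are bounded.

Write $\mathrm{KL}$ for Kullback–Leibler divergence and $d(\cdot\|\cdot)$ for its Bernoulli version. Define
$$E_r=d\left(\frac rK\,\Big\|\,rb\right)\quad(r=1,2),\qquad E_*=-\log\left[1-\big(\sqrt{b+\gamma}-\sqrt b\big)^2\right].$$
As $\gamma\to0$,
$$E_r\sim\frac{r\gamma^2}{2(K-r)},\qquad E_*\sim\frac{K\gamma^2}4.\tag{2}$$

The following upper bounds are not new. Part (a) is the usual exponential-loss calculation for the algorithm of Wang (2013) and Yang et al. (2020). Part (b) is the exponential strategy of Mukherjee and Schapire (2013). We include the proofs to fix the constants.

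**Proposition 1.** *With any $\gamma$-learner, the following hold.*

*(a) For positive $C$, angle-based AdaBoost has no training errors after $\log n/E_1+O(1)$ rounds. This holds with exact line search and with the constant step $\beta=\log\frac{1-b}{(K-1)b}$.*

*(b) For some $B$, a $B$-gradient booster for the pairwise loss $L_y(u)=\sum_{k\ne y}e^{u_k-u_y}$ has no training errors after $\log n/E_*+O(1)$ rounds.*

*Proof.* (a) The weights are $\alpha_{ik}=C_{y_ik}e^{u_k(x_i)}$. Their sum bounds the total training cost, because a largest score is nonnegative. The stated step multiplies this sum by at most
$$e^{-\beta/K}(1-b+be^\beta)=e^{-E_1}.$$
Line search does at least as well. If a returned classifier has weighted cost zero, it already fits the data.

(b) Take $\beta=\frac12\log\frac{b+\gamma}b$. For an example with label $y$ and score $u$, submit
$$\alpha_k=L_y(u+\beta v_k)-L_y(u+\beta v_y).$$
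For $k\ne y$ this equals $(e^\beta-1)e^{u_k-u_y}+(1-e^{-\beta})L_y(u)$. It is within a constant factor of $a_{yk}(u)=e^{u_k-u_y}+L_y(u)$.

By Definition 1, the new total loss is at most $\sum_{i,k}\pi^{y_i}_kL_{y_i}(u(x_i)+\beta v_k)$. This is the old total loss multiplied by
$$1-(b+\gamma)-b+(b+\gamma)e^{-\beta}+be^\beta=e^{-E_*}.$$
A misclassified example has loss at least 1. ∎

By (2), the ratio of the two round bounds tends to $K(K-1)/2$ as $\gamma\to0$.

## 3 Restrictions Imposed by Fisher Consistency

### 3.1 Gradients of a Fisher-Consistent Loss

**Definition 3.** A loss is *regular* if each $L_y$ is twice continuously differentiable and, for every probability vector $p$ with positive entries, $\sum_yp_yL_y$ has a minimizer $u^*(p)$ at which its Hessian is positive definite on $\mathcal V$. Such a loss is *Fisher consistent* for $C$ if, whenever $C^\top p$ has a unique smallest coordinate $k$, the unique largest coordinate of $u^*(p)$ is $k$.

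No additive form or label symmetry is assumed. For positive $C$, the exponential and logit versions of (1) are regular and consistent. The pairwise loss is regular, and its minimizer is $u_k^*=\frac12\log p_k+\text{constant}$. It is therefore consistent for equal costs; see also Zhang (2004).

Call $C$ *balanced* if it is invertible and $(C^\top)^{-1}\mathbf 1$ has positive entries. Then all classes have the same expected cost at some interior probability vector. Being balanced is an open condition.

**Theorem 1.** *Let $C$ be balanced, and let $L$ be regular and Fisher consistent for $C$. There is a symmetric positive semidefinite matrix $\Sigma$, with kernel spanned by $\mathbf 1$, such that*
$$\nabla L_y(0)=\Sigma C_y\qquad\text{for all }y.$$

*Proof.* Let $p^0$ be the probability vector proportional to $(C^\top)^{-1}\mathbf 1$, and let $P$ be the orthogonal projection onto $\mathcal V$. If $PC^\top h=0$, then $h$ is a multiple of $p^0$. Hence $h\mapsto-PC^\top h$ is a bijection of $\mathcal V$.

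By the implicit function theorem, $u^*$ is continuously differentiable near $p^0$. Define a linear map $F$ on $\mathcal V$ by
$$F(-PC^\top h)=Du^*(p^0)h.$$

Suppose $z=-PC^\top h$ has a unique largest coordinate $k$. For small $\tau>0$, class $k$ is the unique Bayes class at $p^0+\tau h$, so $u^*(p^0+\tau h)$ is largest at $k$. Letting $\tau\to0$ shows that $u^*(p^0)$ is largest at $k$. Since $k$ was arbitrary, $u^*(p^0)=0$.

Dividing $u^*(p^0+\tau h)$ by $\tau$ now shows that $Fz$ is largest at $k$. By continuity, this remains true whenever $k$ is one of the largest coordinates of $z$.

The vector $-v_j$ is largest at every $k\ne j$. Thus $Fv_j=\kappa_jv_j$ with $\kappa_j\ge0$. Up to scale, the only linear relation among the $v_j$ is $\sum_jv_j=0$. So the $\kappa_j$ have a common value $\kappa$, and $F=\kappa I$.

Let $H$ be the Hessian of $\sum_yp_y^0L_y$ at zero, extended by $H\mathbf 1=0$. Differentiating $\sum_yp_y\nabla L_y(u^*(p))=0$ gives
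$$\sum_yh_y\nabla L_y(0)=\kappa HC^\top h\qquad(h\in\mathcal V).$$
Both sides vanish at $h=p^0$, so the identity holds for all $h\in\mathbb R^K$. If $\kappa=0$, then zero minimizes every conditional risk, which contradicts Fisher consistency. Take $\Sigma=\kappa H$ and $h=e_y$. ∎

### 3.2 Cost Matrices That Concentrate the Gradient

For a cost matrix $C$ and a symmetric matrix $\Sigma$, put
$$\theta_y=\Sigma C_y,\qquad A_{yk}=(\theta_y)_k-(\theta_y)_y=C_y^\top\Sigma(e_k-e_y).$$
In the setting of Theorem 1, the inequalities $A_{yk}\ge0$ say that the true class has the smallest weight in the first round. We now choose $C$ so that these inequalities force almost a whole row of $A$ to vanish.

From here on, let
$$r=1\ \text{ for odd }K,\qquad r=2\ \text{ for even }K.$$

**Theorem 2.** *There are a balanced cost matrix $C^0$, a class $s$ and a set $R$ of $r$ other classes with the following property. Let $\Sigma\ne0$ be symmetric and positive semidefinite with $\Sigma\mathbf 1=0$. If all $A_{yk}\ge0$ for $C=C^0$, then*
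$$A_{sk}=0\quad(k\notin R),\qquad \sum_{k\in R}A_{sk}>0.$$

*Proof.* We will construct numbers $W_{yk}\ge0$ such that
$$\sum_{y,k}W_{yk}A_{yk}=0\quad\text{for every symmetric }\Sigma,\tag{3}$$
with $W_{sk}>0$ for all $k\notin R\cup\{s\}$. Under the hypotheses, $A_{yk}=0$ wherever $W_{yk}>0$. This gives the first conclusion.

Since the coordinates of $\theta_s$ sum to zero, the second conclusion follows if $\theta_s\ne0$. To prove this we use the implication
$$\Sigma e_y=0\ \Longrightarrow\ \theta_y=0.\tag{4}$$
Indeed, if $\Sigma e_y=0$, then $(\theta_y)_y=0$ is the smallest coordinate of a vector with sum zero.

**Three classes.** Name the classes $0,s,t$, and set
$$C_0=e_s,\qquad C_s=e_t,\qquad C_t=e_0,\qquad R=\{t\}.$$
This matrix is balanced, and
$$A_{0t}+A_{ts}+A_{s0}=(\Sigma_{st}-\Sigma_{s0})+(\Sigma_{0s}-\Sigma_{0t})+(\Sigma_{t0}-\Sigma_{ts})=0.$$
This is (3). If $\theta_s=\Sigma e_t=0$, then (4) gives $\Sigma e_0=\theta_t=0$. Together with $\Sigma\mathbf 1=0$, this forces $\Sigma=0$.

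**Odd $K\ge5$.** Put $M=K-2$. The classes are the residues $j$ modulo $M$ and two further classes $s,t$. Let $R=\{t\}$ and
$$\mu=\frac2{2M-1},\qquad \rho_j=\frac\mu M+\mathbb I(j=1)-(1+\mu)\mathbb I(j=0).$$
The $\rho_j$ sum to zero, and only $\rho_0$ is negative. Since $M$ is odd, the sequence $0,2,4,\ldots$ visits every residue. Thus
$$\tau_0=0,\qquad \tau_j-\tau_{j-2}=\frac{\rho_j}{4M}$$
consistently defines numbers $0\le\tau_j\le1/(2M)$. Set
$$C_j=e_{j+1}+\mu e_s+\tau_je_t,\qquad C_s=e_t,\qquad C_t=e_0.$$

We first check that $C$ is balanced. If $C^\top h=0$, the columns with nonzero residue index give $h_j=0$ for $j\ne-1$. Columns $s$, $0$ and $t$ then give $h_{-1}=h_t=h_s=0$ in turn. So $C$ is invertible. A positive solution of $C^\top p=\mathbf 1$ is
$$p_j=1\ \ (j\ne-1),\qquad p_{-1}=p_t=\tfrac12,\qquad p_s=1-\sum_j\tau_jp_j\ge\tfrac12.$$

Next, symmetry of $\Sigma$ gives
$$\begin{aligned}
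4M\sum_jA_{j,j+2}&=4M\sum_j(\tau_{j-2}-\tau_j)\Sigma_{tj}=-\sum_j\rho_j\Sigma_{tj},\\
A_{0t}+A_{t1}+\mu A_{ts}&=\Sigma_{t1}+\mu\Sigma_{ts}-(1+\mu)\Sigma_{t0},\\
\frac\mu M\sum_jA_{sj}&=\frac\mu M\sum_j\Sigma_{tj}-\mu\Sigma_{ts}.
\end{aligned}$$
The right sides sum to zero, which proves (3).

Suppose that $\theta_s=\Sigma e_t=0$. Applying (4) twice gives $\Sigma e_0=0$ and $\Sigma e_1=-\mu\Sigma e_s$. Hence $\theta_{-1}=\mu\Sigma e_s$. This vector is smallest at coordinate $-1$, and also at coordinate $1$ because $A_{-1,1}=0$. Consequently
$$\Sigma_{js}\ge\Sigma_{1s}=-\mu\Sigma_{ss}\qquad\text{for every residue }j.$$
Since $\Sigma_{0s}=\Sigma_{ts}=0$, we obtain
$$0=\sum_k\Sigma_{ks}\ge\big(1-(M-1)\mu\big)\Sigma_{ss}.$$
The coefficient is positive, so positive semidefiniteness yields $\Sigma e_s=0$. Now $\theta_j=\Sigma e_{j+1}$ for every $j$. Applying (4) around the cycle, starting at $0$, gives $\Sigma=0$. This is a contradiction.

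**Even $K$.** Start with the construction for $K-1$ classes. Denote its cost matrix by $C'$, and let $p=(C'^\top)^{-1}\mathbf 1$.

In both constructions above, the directed graph with edges $\{(y,k):W_{yk}>0\}$ is strongly connected. The Markov chain with rates $W_{yk}$ therefore has a positive invariant vector $\nu$:
$$\sum_y\nu_yW_{yk}=\nu_k\sum_lW_{kl}.$$
Scale $\nu$ so that $\nu_s\ge K$ and $\nu^\top p>1$. Add a class $*$ with $C_{y*}=\nu_y$ and $C_{*y}=1$ for every old class $y$. Let $R=\{t,*\}$.

The positive vector $(p,\nu^\top p-1)$ gives every column the cost $\nu^\top p$. If $C^\top(h,h_*)=0$, the old columns give $h=-h_*p$, and the new column then gives $h_*=0$. Thus $C$ is balanced.

Identity (3) persists, since its additional terms sum to
$$\sum_{y,k}W_{yk}\nu_y(\Sigma_{*k}-\Sigma_{*y})=0.$$

Finally, suppose that $\theta_s=\Sigma e_t+\nu_s\Sigma e_*=0$. Then $\Sigma_{t*}=-\nu_s\Sigma_{**}$. Since $\theta_*=-\Sigma e_*$ is smallest at $*$, we also have $\Sigma_{k*}\le\Sigma_{**}$ for all $k$. Therefore
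$$0=\sum_k\Sigma_{k*}\le(K-1-\nu_s)\Sigma_{**}.$$
Hence $\Sigma e_*=0$. The odd case, applied to the remaining rows and columns, gives $\Sigma=0$. This is again a contradiction. ∎

The matrix $C^0$ has some zero costs off the diagonal. The next lemma extends the conclusion to nearby positive matrices. It also tolerates slightly negative $A_{yk}$.

**Lemma 1.** *For every $\sigma>0$ there is $\zeta>0$ with the following property. Let $\max_{y,k}|C_{yk}-C^0_{yk}|<\zeta$, and let $\Sigma\ne0$ be symmetric and positive semidefinite with $\Sigma\mathbf 1=0$. If $A_{yk}\ge-\zeta\|\theta_y\|_\infty$ for all $y,k$, then*
$$3\sum_{k\notin R}|A_{sk}|<\sigma\sum_{k\in R}A_{sk}.\tag{5}$$

*Proof.* Otherwise take counterexamples with $\zeta\to0$, scaled so that $\operatorname{tr}\Sigma=1$. A subsequence converges to a pair $(C^0,\Sigma)$ that satisfies the hypotheses of Theorem 2. Along this subsequence, the left side of (5) tends to zero and the right side has a positive limit. This is a contradiction. ∎

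## 4 Lower Bounds for Cost-Sensitive Multicategory Boosting

### 4.1 Hard Training Sets

Our training sets contain two examples with different labels that the weak learner does not distinguish. It compensates for this error by improving a few other examples of large weight. The following lemma supplies those examples. Random classifiers were used for lower bounds in a similar way by Freund (1995), and random matrices by Klein and Young (2015). The proof is in the Appendix.

**Lemma 2.** *Let $y\in\mathcal Y$, $\theta\in\mathbb R^K$ and $E>0$. Suppose that probability vectors $q,\pi$ satisfy*
$$\theta^\top q>0,\qquad \pi_k\le b\ \ (k\ne y),\qquad \mathrm{KL}(q\|\pi)<E.\tag{6}$$
*Put $T=\lfloor\log n/E\rfloor$ and $N=\lceil\log^2n\rceil$. There is $\eta>0$ such that, for all large $n$, some list of $\lceil n^{1-\eta}\rceil$ words $z\in\mathcal Y^N$ has the following properties.*

*(i) Each letter $k\ne y$ occurs at most $bN-1$ times in each word.*

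*(ii) For every $\lambda\in[0,\infty)^N$ with at most $T$ nonzero entries, at least $n^\eta$ words satisfy $\sum_j\lambda_j\theta_{z_j}\ge0$.*

We turn such a list into a *block* of examples with label $y$, and at the same time define *pool classifiers* $g_1,\ldots,g_N$. For each listed word $z$, position $j$ and letter $k$, create an example $(z,j,k)$. On it, the pool outputs the word obtained from $z$ by replacing its $j$th letter with $k$. A block has $o(n)$ examples.

A *hard training set* consists of a fixed number of blocks, two *twins* with different labels, and enough further examples to bring the size to $n$. All pool classifiers are correct outside the blocks. By (i), every wrong label of every example is output by at most $bN$ pool classifiers. Averaging over the pool shows that it has edge $\gamma$.

Call a classifier *$D$-blind* if it gives both twins the same label and agrees with some pool classifier on all but at most $D$ of the other examples. Associate one such pool classifier with each blind classifier. Any combination of blind classifiers misclassifies a twin.

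Suppose that fewer than $T$ classifiers have been used, all of them $D$-blind. Let $\lambda_j$ be the total coefficient of those associated with $g_j$. Call a listed word *clean* if all its examples have so far received the labels of the associated pool classifiers. At most $DT$ words are not clean. For a clean word,
$$u(z,j,k)=\lambda_jv_k+\sum_{l\ne j}\lambda_lv_{z_l}.\tag{7}$$
For fixed $D$ and large $n$, property (ii) therefore provides at least $D$ clean words satisfying its inequality.

### 4.2 General Fisher-Consistent Losses

We first show that a single gradient at the origin limits the speed of the whole algorithm.

**Lemma 3.** *Let $L$ be a loss, and suppose that (6) holds with $\theta=\nabla L_y(0)$. For every $B\ge1$ and all large $n$, there are a training set of size $n$ and a $\gamma$-learner with which every $B$-gradient booster for $L$ has a training error after each of the first $\lfloor\log n/E\rfloor$ rounds.*

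*Proof.* Choose $0<\delta<\theta^\top q$. Form a hard training set with one block, obtained from Lemma 2 for the vector $\theta-\delta\mathbf 1$.

In each round, the learner fixes a class $k_0$ of lowest score on the first twin. It returns a classifier of least weighted cost among the pool and the $D$-blind classifiers that give the twins the label $k_0$. The constant $D$ is chosen below. This is a $\gamma$-learner. We prove by induction that its first $T$ answers are blind.

As long as the answers are blind, each step adds $\beta_mv_{k_0}$ to the common score of the twins, where $k_0$ is a lowest coordinate. If $\beta_m\le B$, the range of that score stays at most $B$. Otherwise the gradients are bounded by Definition 2. In either case, the total weight of any one label on the twins is at most a constant $c_0$, independent of $n$. Here weights are scaled as in Definition 2.

Since $\theta\ne0$, there is $u^0\in\mathcal V$ with $c=L_y(0)-L_y(u^0)>0$. Fix a pool classifier $g_j$, and put $\Lambda=\sum_l\lambda_l$. Take a clean word $z$ with $\sum_l\lambda_l\theta_{z_l}\ge\delta\Lambda$. Write
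$$u^k=u(z,j,k),\qquad G^k=\nabla L_y(u^k).$$
By convexity, $L_y(u^{z_j})\ge L_y(0)+\delta\Lambda$. A second use of convexity gives
$$c+\delta\Lambda\le L_y(u^{z_j})-L_y(u^0)\le\|G^{z_j}\|_1\big(\Lambda+\|u^0\|_\infty\big).$$
Thus $\|G^{z_j}\|_1\ge c_1:=\min\{\delta,c/\|u^0\|_\infty\}$.

By (7), $u^k=u'+\lambda_jv_k$, where $u'$ does not depend on $k$. Directional derivatives of a convex function increase along the direction, so
$$\sum_kG_k^k\ge\sum_k\nabla L_y(u')^\top v_k=0.$$
Each $G^k$ has sum zero, and hence $-\min_lG_l^k\ge\|G^k\|_1/(2K)$. It follows that
$$\sum_ka_{yk}(u^k)=\sum_k\big(G_k^k-\min_lG_l^k\big)\ge\frac{c_1}{2K}.$$

Recall that $g_j$ outputs $k$ on $(z,j,k)$. On one of these $K$ examples, it therefore incurs weight at least $c_1/(2K^2B)$. This weight can be saved by switching to a label of weight zero, and such a label exists by the definition of $a_{yk}$.

Make this change for $D>2K^2Bc_0/c_1$ different clean words, and give both twins the label $k_0$. The result is $D$-blind and has smaller weighted cost than $g_j$. Since $j$ was arbitrary, the learner returns a blind classifier. ∎

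We can now state the main result.

**Theorem 3.** *Fix $K\ge3$ and $0<\epsilon<1$, and let $r=1$ for odd $K$ and $r=2$ for even $K$. There are a nonempty open set $\mathcal C$ of positive cost matrices and a number $\gamma_0>0$ with the following property.*

*Let $C\in\mathcal C$, let $L$ be regular and Fisher consistent for $C$, and let $B\ge1$ and $0<\gamma\le\gamma_0$. For all large $n$, there are a training set of size $n$ and a $\gamma$-learner with which every $B$-gradient booster for $L$ has a training error after every round*
$$m\le(1-\epsilon)\frac{\log n}{E_r}.$$
*If $\partial_yL_y(0)\le\partial_kL_y(0)$ for all $y,k$, the conclusion holds for every $0<\gamma<1$.*

*Proof.* Choose $0<\sigma<1$ with
$$\frac{(1+\sigma)^2}{1-\sigma}<\frac1{1-\epsilon},$$
and take $\zeta$ from Lemma 1. Let $\mathcal C$ consist of the positive balanced cost matrices whose entries differ from those of $C^0$ by less than $\zeta$. This set is nonempty and open among matrices with zero diagonal. Put $\gamma_0=\zeta/(K+\zeta)$ and $E=E_r/(1-\epsilon)$.

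By Theorem 1, $\nabla L_y(0)=\theta_y=\Sigma C_y$. By Lemma 3, it suffices to verify (6) for some class. There are two cases.

*Case 1: $A_{yk}<-\zeta\|\theta_y\|_\infty$ for some $y,k$.* This case is excluded under the last hypothesis of the theorem, so we may assume $\gamma\le\gamma_0$. Take
$$q=\pi=\pi^y+b(e_y-e_k).$$
Then $\mathrm{KL}(q\|\pi)=0$, and
$$\theta_y^\top q=\gamma(\theta_y)_y-bA_{yk}>(b\zeta-\gamma)\|\theta_y\|_\infty\ge0.$$

*Case 2: $A_{yk}\ge-\zeta\|\theta_y\|_\infty$ for all $y,k$.* Then (5) holds. Take $y=s$ and $\pi=\pi^s$, and put $\xi=r/K\le1/2$. Set $q_k=(1+\sigma\gamma)/K$ on $R$, and let $q$ be proportional to $\pi^s$ outside $R$. For $k\notin R\cup\{s\}$,
$$q_k=b\left(1-\frac{\xi\gamma(1+\sigma)}{1-\xi(1-\gamma)}\right),\qquad\text{so}\quad \left|q_k-\frac1K\right|\le\frac{3\gamma}K.$$
Therefore
$$\theta_s^\top q=\sum_kA_{sk}\left(q_k-\frac1K\right)\ge\frac\gamma K\left(\sigma\sum_{k\in R}A_{sk}-3\sum_{k\notin R}|A_{sk}|\right)>0.$$

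It remains to bound the divergence. Define $\psi(\tau)=d(rb+\tau\xi\gamma\,\|\,rb)$, so that $\psi(1)=E_r$ and $\psi(1+\sigma)=\mathrm{KL}(q\|\pi)$. Taylor's formula gives
$$\psi(\tau)=(\tau\xi\gamma)^2\int_0^1\frac{1-w}{\omega(1-\omega)}\,dw,\qquad \omega=rb+w\tau\xi\gamma.$$
When $\tau$ increases from $1$ to $1+\sigma$, the number $\omega$ increases by at most $\sigma/2$ from a value at most $1/2$. Thus $\omega(1-\omega)$ is multiplied by at least $1-\sigma$. Hence
$$\mathrm{KL}(q\|\pi)\le\frac{(1+\sigma)^2}{1-\sigma}E_r<E.\qquad∎$$

**Remark 1.** Angle-based AdaBoost with a constant step is a $B$-gradient booster for a regular consistent loss, and that loss satisfies the last hypothesis of Theorem 3. For odd $K$, Proposition 1(a) therefore shows that the constant $1/E_1$ is exact. Compared with the pairwise method for equal costs, the unavoidable factor $E_*/E_r$ tends, as $\gamma\to0$, to
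$$\frac{K(K-1)}2\ \text{ for odd }K,\qquad \frac{K(K-2)}4\ \text{ for even }K.$$

**Remark 2.** The least-angle rule is essential. One can fit the pairwise loss, estimate probabilities by $\hat p_k\propto e^{2u_k}$, and minimize $(C^\top\hat p)_k$. This gives the Bayes rule at the population minimizer. For positive $C$, it also classifies every training example correctly once the total loss is below a constant depending on $C$. That takes $\log n/E_*+O(1)$ rounds.

### 4.3 Angle-Based Losses

For the losses (1), a lower bound holds for every positive cost matrix and both parities of $K$. It needs neither regularity nor bounded steps. The weak learner can also be exhaustive search over a fixed class, as in the algorithms of Yang et al. (2020).

Call a booster *separable* if its weights in round $m$ are
$$\alpha_{i,y_i}=0,\qquad \alpha_{ik}=\phi_{m,y_i,k}\big(u_k(x_i)\big)\quad(k\ne y_i),$$
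where the functions $\phi_{m,y,k}$ are positive and nondecreasing. These functions may depend on the data. After each round, the booster may refit all its coefficients, provided they stay nonnegative.

For positive $C$, gradient boosting on (1) is separable, with $\phi_{m,y,k}(z)=-C_{yk}\ell'(-z)$. This includes the exponential, logit and large-margin unified losses.

**Theorem 4.** *Fix $K\ge3$, $0<\gamma<1$ and $E>E_1$. For all large $n$, there are a training set of size $n$ and a finite class $\mathcal G$ of edge $\gamma$ with the following property. Every separable booster that selects $\Phi_m\in\arg\min_{g\in\mathcal G}\alpha(g)$ has a training error after each of the first $\lfloor\log n/E\rfloor$ rounds.*

*Proof.* For each twin label $y$ and each $k\ne y$, apply Lemma 2 with $\theta=v_k$ and $\pi=\pi^y$. To satisfy (6), choose $q_k$ slightly above $1/K$ and let the other entries of $q$ be proportional to those of $\pi^y$. Then $\theta^\top q>0$ and $\mathrm{KL}(q\|\pi)=d(q_k\|b)<E$.

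Form a hard training set from these $2(K-1)$ blocks. Let $\mathcal G$ consist of the pool and all 4-blind classifiers.

Suppose that all classifiers chosen before round $m\le T$ are blind, and fix a pool classifier $g_j$. The common score of the twins has a coordinate $k$ with $u_k\le0$. Giving both twins the label $k$ costs at most $\phi_{m,y,k}(0)$ for each twin label $y\ne k$.

For each such $y$, the block $(y,k)$ contains two clean words $z$ with $\sum_l\lambda_l(v_k)_{z_l}\ge0$. By (7), the two examples $(z,j,k)$ have nonnegative $k$th score. The classifier $g_j$ outputs $k$ on both, so correcting them saves at least $2\phi_{m,y,k}(0)$.

These changes produce a 4-blind classifier of strictly smaller weighted cost than $g_j$. Hence $\Phi_m$ is blind, and the result follows by induction. ∎

## 5 An Example with Moderate Costs

For small $\epsilon$, the matrices in Theorem 3 have very unequal entries. A slowdown of order $K$ occurs even when every error costs 1 or 2.

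Let $K\equiv3\pmod4$ be prime, and identify the classes with the residues modulo $K$. For $k\ne y$, set $C_{yk}=2$ if $k-y$ is a square modulo $K$, and $C_{yk}=1$ otherwise.

**Proposition 2.** *Let $L$ be regular and Fisher consistent for this $C$, and let $B\ge1$ and $0<\gamma<1/4$. For all large $n$, there are a training set of size $n$ and a $\gamma$-learner with which every $B$-gradient booster for $L$ has a training error after every round $m\le\log n/(12\gamma^2)$.*

*Proof.* Let $S_{yk}$ be the quadratic character of $k-y$, and let $P=I-\mathbf 1\mathbf 1^\top/K$. The classical identities of Paley (1933) are
$$S^\top=-S,\qquad S\mathbf 1=0,\qquad S^2=-KP.$$
We have $C=\frac32(\mathbf 1\mathbf 1^\top-I)+\frac12S$. Its row and column sums are equal and positive, and its symmetric part on $\mathcal V$ is $-\frac32I$. So $C$ is balanced, and Theorem 1 gives $\nabla L_y(0)=\theta_y=\Sigma C_y\ne0$.

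Put $V=P+3S/K$, with rows $V_y$. The matrix
$$C^\top V=-\left(\frac12+\frac9{2K}\right)S$$
is skew-symmetric. Therefore $\sum_y\theta_y^\top V_y=\operatorname{tr}(\Sigma C^\top V)=0$, and some $y$ has $\theta_y^\top V_y\ge0$.

For this $y$, take
$$q=\mathbf 1/K+\gamma V_y=\pi^y+(3\gamma/K)S_y.$$
This is a probability vector with positive entries, and $\theta_y^\top q\ge0$. Moreover,
$$\mathrm{KL}(q\|\pi^y)\le\sum_k\frac{(q_k-\pi_k^y)^2}{\pi_k^y}=\frac{9(K-1)\gamma^2}{K(1-\gamma)}<12\gamma^2.$$
Adding a small positive multiple of $\theta_y$ to $q$ makes $\theta_y^\top q>0$ and preserves the strict bound on the divergence. Lemma 3 now applies with $E=12\gamma^2$. ∎

For comparison, when $\gamma$ is small, equal costs require only about $4\log n/(K\gamma^2)$ rounds.

## 6 Conclusion

Under the least-angle rule, Fisher consistency for general costs slows down gradient boosting with regular losses and bounded steps. For odd $K$ and small edge, the worst-case factor relative to the pairwise method for equal costs is $K(K-1)/2$. No such loss improves the worst-case leading constant of angle-based AdaBoost. Within the angle-based family, that constant is optimal for every $K\ge3$, every edge and every positive cost matrix.

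Two questions remain open. For general regular losses and even $K$, our upper and lower bounds differ by the factor $E_2/E_1$, which tends to $2(K-1)/(K-2)$ as $\gamma\to0$. We also do not know whether Theorem 3 extends to losses that are not regular, or to unbounded steps when the gradients are unbounded.

## 7 Appendix

*Proof of Lemma 2.* Move $\pi$ slightly toward $e_y$, so that $\pi_k<b$ for all $k\ne y$ and (6) still holds. Choose $\eta>0$ with
$$\mathrm{KL}(q\|\pi)<(1-4\eta)E.$$
Draw all letters of all words independently from $\pi$. By Hoeffding's inequality, (i) fails with probability at most $nKe^{-cN}$ for a constant $c>0$. This tends to zero.

For large $n$, approximate $q$ by a probability vector $\tilde q$ with the same support whose entries are multiples of $1/T$. We can arrange that $\theta^\top\tilde q\ge0$ and $\mathrm{KL}(\tilde q\|\pi)\le(1-4\eta)E$.

Fix $\lambda$ as in (ii), and choose a set $J$ of $T$ positions that contains its support. By the standard bound for type classes (Cover and Thomas, 2006, Chapter 11), the letters in $J$ have empirical distribution $\tilde q$ with probability at least
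$$(T+1)^{-K}\exp\{-T\,\mathrm{KL}(\tilde q\|\pi)\}.$$

For such a word, the average of $\sum_j\lambda_j\theta_{z_j}$ over the $T$ cyclic shifts of the letters in $J$ is $(\sum_j\lambda_j)\,\theta^\top\tilde q\ge0$. So at least one shift gives a nonnegative sum. Shifts preserve probability. Hence the set
$$Z_\lambda=\Big\{z:\sum_j\lambda_j\theta_{z_j}\ge0\Big\}$$
has probability at least $(T+1)^{-K-1}n^{-1+4\eta}$, which is at least $n^{-1+3\eta}$ for large $n$.

The expected number of listed words in $Z_\lambda$ is thus at least $n^{2\eta}$. By the Chernoff bound, there are fewer than $n^\eta$ of them with probability at most $\exp(-n^{2\eta}/8)$.

The sets $Z_\lambda$ are induced by homogeneous half-spaces in $\mathbb R^N$, so their VC dimension is at most $N$. By the lemma of Sauer (1972), there are at most
$$(K^N+1)^N=\exp\{O(\log^4n)\}$$
distinct such sets. A union bound shows that (i) and (ii) hold together with probability tending to one. ∎
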